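\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nto}{\xrightarrow{n}}
\newcommand{\rgphom}{\textnormal{\textsc{RGPHom}}}
\newcommand{\HOM}{\textnormal{\textsc{Hom}}}
\newcommand{\walk}{\textnormal{\textsc{Walk Inclusion}}}
\newcommand{\ncore}{\textnormal{\textsc{N-Core}}}
\newcommand{\pb}[3]{\begin{center}\framebox{\begin{minipage}{0.8\textwidth}
#1\\ Instance: #2\\ Question: #3\end{minipage}}\end{center}}

\title{Complexity of conjunctive regular path query homomorphisms\\ to restricted targets}
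\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjunctive regular path queries can be drawn as regular graph patterns (RGPs): digraphs carrying a regular expression on each arc. A navigational homomorphism sends each arc of one RGP to a walk of another, the target, so that the language of the walk is included in that of the arc. Beaudou et al.\ proved that deciding whether one exists is PSPACE-hard and in EXPSPACE. When the target is part of the input, EXPSPACE-hardness is implicit in earlier work on query rewriting. We classify the complexity according to the target.

Call an arc wild if its label denotes at least two words. The problem is in PSPACE if no wild arc of the target lies on a cycle, and in NEXPTIME if every strong component with a wild arc is a single cycle. For every fixed target in which distinct walks have disjoint languages, it is NEXPTIME-hard when the first condition fails and EXPSPACE-complete when the second fails. Over at least two letters, this gives a trichotomy in terms of the underlying digraph. For every fixed target labeled by concatenations of letter sets that are pairwise nested or disjoint, the problem is polynomial, NP-complete, NEXPTIME-complete or EXPSPACE-complete, with a decidable criterion. Finally, recognizing navigational cores is EXPSPACE-complete over two letters, and over one letter the homomorphism problem is in $\Sigma_2^p$.
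\end{abstract}

\section{Introduction}

Many data sets are stored as graphs with labeled arcs, and languages for querying them are commonly built around \emph{conjunctive regular path queries} (CRPQs). Such a query asks for a tuple of vertices, some pairs of which must be joined by walks matching given regular expressions. Optimizing a query requires comparing it with others. For plain conjunctive queries, containment amounts to the existence of a homomorphism~\cite{CM77}. For CRPQs it is EXPSPACE-complete~\cite{CDLV00,FLS98}, and Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard~\cite{source} studied \emph{navigational homomorphisms} as a sufficient condition. Their main theorem places the associated decision problem in EXPSPACE.

In this paper, we refine that theorem into classifications. We give conditions on the target of the homomorphism under which the upper bound can be lowered. For two broad classes of fixed targets, we prove that the problem is EXPSPACE-complete whenever these conditions fail.

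\paragraph{RGPs and navigational homomorphisms.} We use the definitions of~\cite{source}. The alphabet $\Sigma$ is finite and fixed. Regular expressions are built from letters and $\epsilon$ by union, concatenation and star, so the language $L(r)$ of an expression $r$ is never empty. A \emph{regular graph pattern} (RGP) is a finite digraph, possibly with loops and parallel arcs, with a regular expression on each arc $\alpha$. We write $L(\alpha)$ for its language. The language $L(W)$ of a directed walk $W$ is the concatenation of the languages of its arcs, and is $\{\epsilon\}$ if $W$ has no arc.

An \emph{n-homomorphism} of $P$ to $Q$ is a map $f:V(P)\to V(Q)$ such that, for each arc $\alpha=(x,y)$ of $P$, some walk $W$ from $f(x)$ to $f(y)$ in $Q$ satisfies $L(W)\subseteq L(\alpha)$. We then write $P\nto Q$ and call $Q$ the \emph{target}.

\pb{\rgphom}{RGPs $P$ and $Q$.}{Does $P\nto Q$ hold?}

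In the non-uniform problem $\rgphom(Q)$, the target is fixed and only $P$ is given. An RGP is an \emph{n-core} if it has no n-homomorphism to a proper sub-RGP, and \ncore\ is the problem of recognizing n-cores.

\begin{theorem}[\cite{source}]\label{thm:source}
\rgphom\ and \ncore\ are PSPACE-hard and in EXPSPACE. For acyclic targets, \rgphom\ is in PSPACE.
\end{theorem}

\paragraph{Earlier work.} The authors of~\cite{source} ask for the exact complexity of \rgphom, and whether their doubly exponential bound on the length of the walks can be reduced. When the target is part of the input, the answers can be read off from work of Calvanese, De Giacomo, Lenzerini and Vardi~\cite{CDLV02}. Given expressions $r$ and $E_1,\dots,E_k$, they show that it is EXPSPACE-complete to decide whether some concatenation of the $L(E_i)$ is included in $L(r)$, and that doubly exponentially many factors may be needed. This is \rgphom\ for a target with one vertex and $k$ loops. We therefore do not claim the uniform lower bound as new.

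For a fixed target whose labels are single letters, that is, a graph database, Romero, Barcel\'o and Vardi~\cite{RBV17} showed that $\rgphom(Q)$ is equivalent to a constraint satisfaction problem. It is thus polynomial or NP-complete~\cite{B17,Z20}. A fixed target with a PSPACE-complete problem is given in~\cite{source}. Two results on automata are also close to ours. Gawrychowski et al.~\cite{GLRSS} proved that it is NEXPTIME-complete to decide whether a nondeterministic finite automaton (NFA) accepts all words of some length; our NEXPTIME lower bounds start from their theorem. Haase and Pi\'orkowski~\cite{HP} proved that deciding $\exists x\forall y\,R(x,y)$ is EXPSPACE-complete for a relation $R$ given by an NFA; our EXPSPACE lower bounds go through a variant of their problem.

\paragraph{Our results.} The complexity is governed by the following parameter. An arc belongs to a strong component if both its ends do, and a loop counts as a directed cycle.

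\begin{definition}[Rank]
An arc is \emph{wild} if its language has at least two words. An RGP has \emph{rank $0$} if no wild arc lies on a directed cycle, \emph{rank $2$} if some wild arc belongs to a strong component that is not a single directed cycle, and \emph{rank $1$} otherwise.
\end{definition}

We prove that \rgphom\ is in PSPACE for targets of rank $0$ and in NEXPTIME for targets of rank $1$. Our lower bounds hold for each individual target in the following classes.

\begin{definition}[Classes of targets]
An RGP is
\begin{itemize}
\item \emph{unambiguous} if walks with different sequences of arcs have disjoint languages;
\item \emph{homogeneous} if, for each arc, all words in its language have the same length;
\item \emph{laminar} if there is a family $\Gamma$ of nonempty subsets of $\Sigma$, any two of them nested or disjoint, such that the language of each arc is a concatenation of members of $\Gamma$.
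\end{itemize}
\end{definition}

Unambiguous RGPs may use stars. They include all loop-free RGPs in which no label accepts $\epsilon$ and no letter occurs on two arcs. For an unambiguous target, rank $1$ means NEXPTIME-complete and rank $2$ means EXPSPACE-complete. The latter case already occurs for one vertex with two loops labeled $b$ and $a(a+b)$.

Laminar RGPs are homogeneous. They include graph databases, RGPs labeled by letters and the wildcard $\Sigma$, and all RGPs labeled by letter sets over a binary alphabet. Here one walk may make another redundant, and the rank must be measured after discarding such walks. We obtain a complete classification that extends the dichotomy for graph databases. Table~\ref{tab:results} summarizes the results.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Target} & \textbf{Complexity} & \textbf{Theorem}\\
\midrule
Part of the input, rank $0$ & in PSPACE & \ref{thm:upper}\\
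Part of the input, rank $1$ & in NEXPTIME & \ref{thm:upper}\\
Part of the input, $|\Sigma|=1$ & in $\Sigma_2^p$ & \ref{thm:unary}\\
\midrule
Fixed, unambiguous, rank $1$ & NEXPTIME-complete & \ref{thm:unamb}, \ref{thm:upper}\\
Fixed, unambiguous, rank $2$ & EXPSPACE-complete & \ref{thm:unamb}\\
\midrule
Fixed, homogeneous & polynomial, NP-complete or NEXPTIME-hard & \ref{thm:laminar}\\
Fixed, laminar & polynomial, or NP-, NEXPTIME- or EXPSPACE-complete & \ref{thm:laminar}\\
\bottomrule
\end{tabular}
\caption{Complexity of n-homomorphism problems according to the target.}
\label{tab:results}
\end{table}

\paragraph{Structure of the paper.} Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:hard} proves the lower bounds for unambiguous targets and for \ncore. Section~\ref{sec:upper} gives the upper bounds and derives a trichotomy for underlying digraphs. Section~\ref{sec:laminar} treats homogeneous and laminar targets, and Section~\ref{sec:unary} treats unary alphabets. We end with open questions in Section~\ref{sec:conclu}.

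\section{Preliminaries}\label{sec:prelim}

All reductions are polynomial-time many-one reductions.

\subsection{Walks and cores}

Once a vertex map is chosen, each arc of $P$ gives an instance of the following problem. We call a walk as in the question a \emph{witness}.

\pb{\walk}{An RGP $Q$, vertices $u,v$ of $Q$, and a regular expression $r$.}{Is there a walk $W$ from $u$ to $v$ with $L(W)\subseteq L(r)$?}

\begin{observation}\label{obs:cycles}
Let $\alpha$ be an arc of a strong component that is not a directed cycle. There are closed walks $c,c_0,c_1$ at a common vertex such that $c$ uses $\alpha$, and $c_0,c_1$ begin with different arcs.
\end{observation}
\begin{proof}
Some vertex has two outgoing arcs in the component, since otherwise the component would be a directed cycle. Strong connectivity gives the three walks at this vertex.
\end{proof}

N-homomorphisms compose, as one sees by replacing each arc of a witness by its own witness. For an RGP $Q$, fix an n-homomorphism $f$ of $Q$ to itself with an image $C$ of minimum size. Let $T_Q$ be the relational structure with domain $C$ whose relations are the sets
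\[
R_r=\{(u,v)\in C^2:\text{ some walk $W$ of $Q$ from $u$ to $v$ has } L(W)\subseteq L(r)\},
\]
where $r$ ranges over all regular expressions. Only finitely many distinct relations occur. We write $\HOM(T)$ for the classic homomorphism problem with fixed target structure $T$. The next proposition adapts the standard use of cores to fix vertices (see~\cite{HN}).

\begin{proposition}\label{prop:core}
Let $Q$ be a fixed RGP.
\begin{itemize}
\item[(a)] $P\nto Q$ if and only if some map $V(P)\to C$ sends each arc, with label $r$ say, to a pair in $R_r$.
\item[(b)] For all $u,v\in C$, \walk\ for the fixed triple $(Q,u,v)$ reduces to $\rgphom(Q)$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), compose with $f$. For (b), let $P$ be $Q$ with an additional arc $(u,v)$ labeled $r$. If there is a witness, the identity is an n-homomorphism of $P$ to $Q$.

Conversely, let $g$ be an n-homomorphism of $P$ to $Q$. Then $h=f\circ g$ is also an n-homomorphism of $Q$ to itself. The image of $h\circ f$ is $h(C)\subseteq C$, so $h$ permutes $C$ by minimality. Choose $m\ge1$ such that $h^m$ is the identity on $C$. Then $h^m=h^{m-1}\circ f\circ g$ is an n-homomorphism of $P$ to $Q$ that fixes $u$ and $v$. Hence there is a witness.
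\end{proof}

\begin{theorem}[\cite{B17,Z20}, with~\cite{S10}]\label{thm:csp}
For every finite relational structure $T$, the problem $\HOM(T)$ is polynomial-time solvable or NP-complete, according to a decidable algebraic condition on $T$.
\end{theorem}

\subsection{Succinct automata}

We rely on two known lower bounds.

\begin{theorem}[see {\cite[Lemma 3.3]{HP}}]\label{thm:tiling}
Given a finite set of Wang tiles, two of these tiles, and $n$ in unary, it is EXPSPACE-hard to decide whether some rectangle of width $2^n$ has a valid tiling with the two tiles in its top left and bottom right corners.
\end{theorem}

\begin{theorem}[\cite{GLRSS}]\label{thm:length}
Given an NFA over a binary alphabet, it is NEXPTIME-complete to decide whether there is an $\ell\ge0$ such that it accepts all words of length $\ell$.
\end{theorem}

A \emph{succinct NFA} has state set $\{0,1\}^s$ and alphabet $\{0,1\}^t$. It is given by three Boolean circuits, which recognize its initial states, its transitions and its final states. It is \emph{unary} if $t=0$. We restate the two lower bounds in these terms.

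\begin{proposition}\label{prop:succinct}
Deciding whether a succinct NFA rejects some word is EXPSPACE-hard. For unary succinct NFAs it is NEXPTIME-hard.
\end{proposition}
\begin{proof}
For the first claim, let the letters stand for tiles, and accept a word unless it lists row by row a tiling as in Theorem~\ref{thm:tiling}. The automaton guesses a defect: a length that is not a positive multiple of $2^n$, a wrong first or last tile, a horizontal mismatch within a row, or a vertical mismatch between positions at distance $2^n$. Each is verified with one counter modulo $2^n$ and one stored tile, so the circuits have polynomial size.

For the second claim, take the subset automaton of the NFA in Theorem~\ref{thm:length}, exchange final and non-final states, and identify the two letters. The result rejects the word of length $\ell$ exactly when the NFA accepts all words of length $\ell$.
\end{proof}

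\section{Hardness of \rgphom\ and related problems}\label{sec:hard}

In this section, we encode succinct NFAs into labels, and then apply the encoding to unambiguous targets.

\subsection{From succinct automata to labels}

Let $\Delta$ be $\{0\}$ or $\{0,1\}$, and let $\Theta=\Delta\times\{0,1\}$. For $x\in\Delta^k$ and $y\in\{0,1\}^k$, let $x\otimes y\in\Theta^k$ be the word with tracks $x$ and $y$. Given an expression $e$ over $\Theta$, call $x\in\Delta^*$ \emph{good} if $x\otimes y\in L(e)$ for all $y\in\{0,1\}^{|x|}$. The next lemma uses the idea of Meyer and Stockmeyer~\cite{MS72} of describing invalid computations by an expression.

\begin{lemma}\label{lem:encode}
Let $\mathcal B$ be a succinct NFA, assumed unary if $\Delta=\{0\}$. One can compute in polynomial time an expression $e$ over $\Theta$ that has a good word if and only if $\mathcal B$ rejects some word. Every good word is longer than some rejected word.
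\end{lemma}
\begin{proof}
Introduce one auxiliary variable per gate. This turns the three circuits into CNF formulas $\varphi_I(q,g)$, $\varphi_T(q,d,q',g)$ and $\varphi_F(q,g)$, each satisfiable in $g$ exactly when its circuit accepts. The three formulas use disjoint parts of the tuple $g$. We may assume that each has a clause and that no clause is a tautology.

Let $m=s+t+|g|$. A \emph{frame} is a word in $\Theta^m$. Its first track begins with a letter $d\in\{0,1\}^t$, and its second track begins with a state $q$ and a value of $g$. The remaining bits are ignored. A sequence of frames numbered $0,\dots,k$ is \emph{valid} if it satisfies
\[
\varphi_I(q_0,g_0)\ \wedge\ \bigwedge_{i=1}^k\varphi_T(q_{i-1},d_i,q_i,g_i)\ \wedge\ \varphi_F(q_k,g_k).
\]
Violating a clause amounts to prescribing some bits. So the frames, or pairs of consecutive frames, that violate it form a concatenation $v$ of $m$ or $2m$ nonempty subsets of $\Theta$. Let $e$ be the union of the expressions
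\[
v\,(\Theta^m)^*,\qquad (\Theta^m)^*\,v\,(\Theta^m)^*,\qquad (\Theta^m)^*\,v,
\]
taken over the clauses of $\varphi_I$, $\varphi_T$ and $\varphi_F$ respectively. It has polynomial size, and denotes the nonempty sequences of frames that are not valid.

A good word must thus have length $m(k+1)$ for some $k\ge0$. A word $x$ of this length specifies letters $d_0,\dots,d_k$, and some $y$ makes $x\otimes y$ valid exactly when $\mathcal B$ accepts $d_1\cdots d_k$. So $x$ is good exactly when $\mathcal B$ rejects $d_1\cdots d_k$.
\end{proof}

\begin{lemma}\label{lem:subst}
Fix regular languages $H$, $H'$ and $X_i$ ($i\in\Delta$) over $\Sigma$, and words $h\in H$, $h'\in H'$ and $u_{ij}\in X_i$ for $(i,j)\in\Theta$. For $x\in\Delta^k$ and $y\in\{0,1\}^k$, put
\[
U_x=HX_{x_1}\cdots X_{x_k}H',\qquad \sigma(x\otimes y)=h\,u_{x_1y_1}\cdots u_{x_ky_k}\,h'.
\]
Assume that $\sigma$ is injective, and that $\sigma(x\otimes y)\in U_{x'}$ only if $x'=x$. Then, from an expression $e$ over $\Theta$, one can compute in polynomial time an expression $r$ such that $L(r)\subseteq\bigcup_xU_x$, and $U_x\subseteq L(r)$ if and only if $x$ is good for $e$.
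\end{lemma}
\begin{proof}
The language $G=(\bigcup_xU_x)\setminus\sigma(\Theta^*)$ is regular and does not depend on $e$. By substituting words for the letters of $e$, we obtain an expression $r$ of size $O(|e|)$ for $G\cup\sigma(L(e))$.

By the second assumption, the words of $U_x$ outside $G$ are exactly the words $\sigma(x\otimes y)$. By injectivity, such a word is in $L(r)$ if and only if $x\otimes y\in L(e)$.
\end{proof}

\subsection{Unambiguous targets}

\begin{theorem}\label{thm:unamb}
Let $Q$ be a fixed unambiguous RGP. Then $\rgphom(Q)$ is NEXPTIME-hard if $Q$ has rank $1$, and EXPSPACE-complete if $Q$ has rank $2$. Both lower bounds hold for inputs with a single arc.
\end{theorem}
\begin{proof}
Membership in EXPSPACE is Theorem~\ref{thm:source}. For the lower bounds we reduce from Proposition~\ref{prop:succinct}.

In rank $1$, let $c$ be a closed walk through a wild arc, and put $\Delta=\{0\}$ and $Z_0=cc$. In rank $2$, apply Observation~\ref{obs:cycles} to a wild arc in a component that is not a directed cycle, and put $\Delta=\{0,1\}$, $Z_0=cc\,c_0c_1$ and $Z_1=cc\,c_1c_0$. These are distinct sequences of arcs of equal length. In both cases the walks $Z_{x_1}\cdots Z_{x_k}$ are distinct for distinct $x\in\Delta^*$. Taking $X_i=L(Z_i)$ and $H=H'=\{\epsilon\}$, their languages are the $U_x$, which are therefore pairwise disjoint.

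Let $w,w'$ be distinct words of $L(c)$. We claim that $ww'\ne w'w$. Otherwise $w$ and $w'$ are powers of one word, so $|w|\ne|w'|$ and $w^{|w'|}=(w')^{|w|}$. This word lies in the languages of two different powers of $c$, contrary to unambiguity.

Since $Z_i$ begins with $cc$, there is a word $w_i$ such that $u_{i0}=ww'w_i$ and $u_{i1}=w'ww_i$ are both in $X_i$. The word $\sigma(x\otimes y)\in U_x$ determines $x$ by disjointness. It then determines $y$, because $u_{i0}$ and $u_{i1}$ are distinct and have equal length. So Lemma~\ref{lem:subst} applies.

Given a succinct NFA $\mathcal B$, unary in the case of rank $1$, compute $e$ by Lemma~\ref{lem:encode} and $r$ by Lemma~\ref{lem:subst}. Let $P$ consist of two vertices and an arc labeled $r$. If a walk $W$ of $Q$ has $L(W)\subseteq L(r)$, then $L(W)$ meets some $U_x$, so $W$ has the same arcs as $Z_{x_1}\cdots Z_{x_k}$ by unambiguity. The witnesses are therefore exactly the walks $Z_{x_1}\cdots Z_{x_k}$ with $x$ good. Hence $P\nto Q$ if and only if $\mathcal B$ rejects some word.
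\end{proof}

\subsection{Long walks and n-cores}

Let $Q_*$ have one vertex and two loops, labeled $b$ and $a(a+b)$. It has rank $2$, and it is unambiguous because $\{b,aa,ab\}$ is a prefix code. Thus $\rgphom(Q_*)$ is EXPSPACE-complete. This fixed target also needs doubly exponential walks.

\begin{corollary}
There are expressions $r_n$, of size polynomial in $n$, that have a witness in $Q_*$ but none with fewer than $2^{2^n}$ arcs.
\end{corollary}
\begin{proof}
Let $\mathcal B_n$ accept a binary word unless it lists successive values of a $2^n$-bit counter, least significant bit first, from all zeros to all ones. As in Proposition~\ref{prop:succinct}, a defect can be verified with a counter modulo $2^n$ and constantly many further bits. So $\mathcal B_n$ is a succinct NFA of polynomial size, and its rejected words have length at least $2^{2^n}$. Apply the reduction of Theorem~\ref{thm:unamb} and the last sentence of Lemma~\ref{lem:encode}.
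\end{proof}

\begin{corollary}
\ncore\ is EXPSPACE-complete, even for RGPs over $\{a,b\}$ with one vertex and three loops.
\end{corollary}
\begin{proof}
Membership is Theorem~\ref{thm:source}. For hardness, add to $Q_*$ a third loop, labeled by the expression $r$ from the proof of Theorem~\ref{thm:unamb}. The result fails to be an n-core exactly when one of its loops has a witness that uses only the other two.

Every word of $L(r)$ has at least four letters, since the empty word is not good and each $Z_i$ has at least four arcs. A witness for either original loop therefore cannot use the new one. Nor can it be a power of the other original loop, by unambiguity. So the RGP is an n-core exactly when $r$ has no witness in $Q_*$. Since EXPSPACE is closed under complement, the claim follows.
\end{proof}

\section{Special cases that are in PSPACE or NEXPTIME}\label{sec:upper}

We now turn to upper bounds, for which unambiguity is not needed. Cycles are handled by repeated squaring, as in~\cite{GLRSS}.

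\begin{theorem}\label{thm:upper}
\walk\ and \rgphom\ are in PSPACE for targets of rank $0$, and in NEXPTIME for targets of rank at most $1$. The target may be part of the input.
\end{theorem}
\begin{proof}
As the vertex map can be guessed, it suffices to treat \walk. Let $\mathcal A$ be an NFA for $r$ without $\epsilon$-transitions, with $n$ states, transition function $\delta$, initial set $I$ and final set $F$. For a word $w$, let $\mu(w)$ be the relation $\{(q,q'):q'\in\delta(q,w)\}$.

Every walk splits into at most $|V(Q)|$ \emph{pieces}, each inside one strong component, joined by single arcs. A piece in a component without wild arcs spells one word $w$. Whether the whole walk is a witness depends on this piece only through its ends and $\mu(w)$.

\medskip\noindent\emph{Rank $0$.} All pieces are of this kind. Guess the joining arcs and one relation for each piece. To verify that a relation is realized between the given ends, guess the piece arc by arc, storing the current vertex and relation. To refute the inclusion, guess a word for each joining arc letter by letter, and maintain the set of states of $\mathcal A$ reached from $I$, applying the guessed relations at the pieces. The refutation succeeds if the last set misses $F$. Both tests use nondeterministic polynomial space, so Savitch's theorem gives the claim.

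\medskip\noindent\emph{Rank at most $1$.} Let $N=2^n$. For a language $L$, define a relation on the $N$ sets of states by
\[
\rho(L)=\{(S,\delta(S,w)) : S \text{ a set of states},\ w\in L\}.
\]
Then $\rho(LL')$ is the composition of $\rho(L)$ and $\rho(L')$. Moreover, $L\subseteq L(r)$ if and only if every $S$ with $(I,S)\in\rho(L)$ meets $F$. The relation of a label is computed in exponential time, by reachability in the product of an NFA for the label with the subset automaton of $\mathcal A$. We replace each piece by one with the same ends and the same relation $\rho$, and with a description of exponential size.

Suppose that the component has no wild arc. If two prefixes of the piece end at the same vertex and have the same relation $\mu$, delete the part between them. This preserves $\mu$, and hence $\rho$. Eventually fewer than $|V(Q)|2^{n^2}$ arcs remain.

Otherwise the component is a directed cycle. The piece is then $Z^kZ'$, where $Z$ goes once around the cycle and $Z'$ is a prefix of $Z$. There are $2^{N^2}$ relations on $N$ points, so we may take $k<2^{N^2}$. This exponent has at most $N^2$ bits, and $\rho(L(Z))^k$ is computed in exponential time by repeated squaring.

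The algorithm guesses the joining arcs and these descriptions, composes the relations, and tests the result.
\end{proof}

Call a digraph \emph{flat} if each strong component that contains an arc is a directed cycle. We can now classify every restriction on the underlying digraph of the target.

\begin{theorem}\label{thm:shape}
Let $|\Sigma|\ge2$, and let $\mathcal D$ be a class of digraphs, at least one of which has an arc. For targets whose underlying digraph is promised to be in $\mathcal D$, \rgphom\ is
\begin{itemize}
\item[(a)] PSPACE-complete if all members of $\mathcal D$ are acyclic;
\item[(b)] NEXPTIME-complete if all members are flat and some member has a directed cycle;
\item[(c)] EXPSPACE-complete otherwise.
\end{itemize}
In each case, hardness holds for one fixed target.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:source} and~\ref{thm:upper}.

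For (a) we adapt a reduction from~\cite{source}. Take a member of $\mathcal D$ with an arc, and choose an arc whose head is a sink. Label it $a(a+b)^*$, and label all other arcs $b$. For an expression $E$ over $\{a,b\}$, a witness for $aE$ must begin with the chosen arc, and hence consists of it alone. So an arc labeled $aE$ maps to this target exactly when $L(E)=\{a,b\}^*$, which is PSPACE-hard to decide~\cite{MS72}.

For (b) and (c), take a member with a directed cycle, or a member that is not flat, respectively. Give its arcs $\alpha$ distinct words $w_\alpha\in\{a,b\}^+$ of a common length, and label $\alpha$ by $w_\alpha(a+b)$. This RGP is unambiguous and all its arcs are wild. Its rank is $1$ in case (b) and $2$ in case (c), so Theorem~\ref{thm:unamb} applies.
\end{proof}

\section{Specific RGP classes: homogeneous and laminar targets}\label{sec:laminar}

Without unambiguity, a target of rank $2$ can be easy. For example, if a single vertex carries loops $a$ and $a+b$, then a witness never needs the second loop. In this section, we remove all such redundancy from a fixed homogeneous target $Q$.

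\subsection{Minimal walks}

Fix a finite set $\Gamma$ of nonempty languages, each consisting of words of one positive length, and write the language of each arc as a concatenation of members of $\Gamma$. In general we take the languages of the arcs other than $\{\epsilon\}$. If $Q$ is laminar, we take instead the family of letter sets from the definition.

A word $B\in\Gamma^*$ denotes the concatenation $L(B)$ of its letters. The walks from $u$ to $v$ spell a regular language $K_{uv}\subseteq\Gamma^*$. Call $M\subseteq\Gamma^*$ an \emph{antichain} if $L(B)\subseteq L(B')$ implies $B=B'$ for all $B,B'\in M$.

\begin{lemma}\label{lem:antichain}
One can compute a regular antichain $M_{uv}\subseteq K_{uv}$ such that, for every $B\in K_{uv}$, some $B'\in M_{uv}$ has $L(B')\subseteq L(B)$.
\end{lemma}
\begin{proof}
Keep $B\in K_{uv}$ if no $B'\in K_{uv}$ has $L(B')\subsetneq L(B)$, and no lexicographically smaller $B'\in K_{uv}$ has $L(B')=L(B)$. Since each $L(B)$ is finite, this is an antichain with the required property.

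For regularity, follow each letter of $\Gamma$ whose words have length $\ell$ by $\ell-1$ padding symbols. The relation $w\in L(B)$ is then recognized by an automaton that reads $w$ and the padded word $B$ synchronously. The same holds for membership in $K_{uv}$ and for the lexicographic order. Such relations are effectively closed under first-order definitions~\cite{BG00}, and our definition of $M_{uv}$ is first-order. It remains to erase the padding.
\end{proof}

Thus $r$ has a witness from $u$ to $v$ exactly when $L(B)\subseteq L(r)$ for some $B\in M_{uv}$. Let $\mathcal M_{uv}$ be the minimal deterministic automaton of $M_{uv}$, without its dead state. We also view it as an RGP with labels in $\Gamma$. The \emph{reduced rank} of $Q$, relative to the choices made, is the largest rank of $\mathcal M_{uv}$ for $u,v$ in the set $C$ of Section~\ref{sec:prelim}.

\subsection{The classification}

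The difficulty in the lower bound is that the language of an unintended walk might be covered by the languages of several intended ones. Laminarity lets us exclude this.

\begin{lemma}\label{lem:cover}
Let $\Gamma$ consist of nonempty subsets of $\Sigma$, pairwise nested or disjoint. Let $z_0,z_1\in\Gamma^*$ have equal length, and put $Z_i=z_0z_iz_i$. If $Y\in\Gamma^*$ satisfies $L(Y)\subseteq L(Z_0)\cup L(Z_1)$, then $L(Y)\subseteq L(Z_0)$ or $L(Y)\subseteq L(Z_1)$.
\end{lemma}
\begin{proof}
The words $Y,Z_0,Z_1$ have the same length. Write $Y[j]$ for the $j$th letter of $Y$, and suppose that both sets $J_i=\{j:Y[j]\not\subseteq Z_i[j]\}$ are nonempty.

If there were distinct positions $j_0\in J_0$ and $j_1\in J_1$, we could choose a word of $L(Y)$ that avoids $Z_0$ at $j_0$ and $Z_1$ at $j_1$. Hence $J_0=J_1=\{j\}$ for some $j$. The set $Y[j]$ is included in $Z_0[j]\cup Z_1[j]$ but in neither part. So $Z_0[j]$ and $Z_1[j]$ are not nested, and must be disjoint.

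In particular, $j$ lies beyond the common prefix $z_0$, in one of the two copies of $z_i$. At the corresponding position $j'$ of the other copy, $Z_0[j']$ and $Z_1[j']$ are also disjoint. But $j'\notin J_0\cup J_1$, so both include the nonempty set $Y[j']$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:laminar}
Let $Q$ be a fixed homogeneous RGP.
\begin{itemize}
\item[(a)] If the reduced rank is $0$, then $\rgphom(Q)$ is polynomially equivalent to $\HOM(T_Q)$. It is thus polynomial-time solvable or NP-complete.
\item[(b)] If the reduced rank is at least $1$, then $\rgphom(Q)$ is NEXPTIME-hard. If it is exactly $1$, the problem is NEXPTIME-complete.
\item[(c)] If the reduced rank is $2$ and $Q$ is laminar, then $\rgphom(Q)$ is EXPSPACE-complete.
\end{itemize}
Given a laminar RGP, one can compute which of the four cases applies.
\end{theorem}
\begin{proof}
\noindent\emph{Part (a).} By Proposition~\ref{prop:core}(a), fixing an expression for each relation of $T_Q$ reduces $\HOM(T_Q)$ to $\rgphom(Q)$. For the converse it suffices to decide in polynomial time, given $r$, whether $(u,v)\in R_r$.

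A run of $\mathcal M_{uv}$ uses each wild transition at most once. So there are constantly many possible sequences of wild transitions, and we try each. Let its labels be $\gamma_1,\dots,\gamma_k$. Along with $\mathcal M_{uv}$, run one copy of an NFA for $r$ for each tuple $(w_1,\dots,w_k)\in\gamma_1\times\dots\times\gamma_k$. On a transition labeled $\{w\}$, all copies read $w$. On the $i$th wild transition, each copy reads its own $w_i$. When $\mathcal M_{uv}$ reads $B$, the copies read exactly the words of $L(B)$. We must thus decide whether $\mathcal M_{uv}$ and all copies can accept together. The number of copies is constant, so this is reachability in a digraph of polynomial size. Theorem~\ref{thm:csp} completes this part.

\medskip\noindent\emph{Part (b).} For some $u,v\in C$, a wild transition of $\mathcal M_{uv}$ lies on a cycle. Hence $pz^*s\subseteq M_{uv}$ for some $p,z,s\in\Gamma^*$ with $|L(z)|\ge2$. Take $\Delta=\{0\}$, $H=L(p)$, $H'=L(s)$, $X_0=L(z)$, and distinct words $u_{00},u_{01}\in X_0$. All words of $X_0$ have the same positive length, so the assumptions of Lemma~\ref{lem:subst} hold. Given a unary succinct NFA, let $r$ be the expression provided by Lemmas~\ref{lem:encode} and~\ref{lem:subst}.

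Suppose that $B\in M_{uv}$ and $L(B)\subseteq L(r)$. All words of $L(B)$ have the same length, so $L(B)\subseteq L(pz^ks)$ for a single $k$. As $M_{uv}$ is an antichain, $B=pz^ks$. Therefore $r$ has a witness from $u$ to $v$ exactly when there is a good word. Propositions~\ref{prop:succinct} and~\ref{prop:core}(b) give NEXPTIME-hardness.

If the reduced rank is $1$, guess a map of $V(P)$ to $C$. For each arc of $P$, apply Theorem~\ref{thm:upper} to the relevant RGP $\mathcal M_{uv}$, between its initial state and a guessed final state. This is a NEXPTIME algorithm.

\medskip\noindent\emph{Part (c).} Choose $u,v\in C$ such that $\mathcal M_{uv}$ has rank $2$. Apply Observation~\ref{obs:cycles} to a wild transition in a component that is not a directed cycle. Let $z_0$ and $z_1$ be the words of $\Gamma^*$ read along $cc_0c_1$ and $cc_1c_0$. They have equal length, they are distinct by determinism, and $|L(z_0)|\ge2$. Moreover, $p\{z_0,z_1\}^*s\subseteq M_{uv}$ for some $p,s\in\Gamma^*$.

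Put $\Delta=\{0,1\}$, $H=L(p)$, $H'=L(s)$, $Z_i=z_0z_iz_i$ and $X_i=L(Z_i)$. Since $pz_0s$ and $pz_1s$ belong to an antichain, there is a word $w_i\in L(z_i)\setminus L(z_{1-i})$ for each $i$. Choose distinct words $u_{i0},u_{i1}$ in
\[
L(z_0)\,w_iw_i\subseteq X_i\setminus X_{1-i}.
\]
All words of $X_0\cup X_1$ have the same length, so comparing factors position by position verifies the assumptions of Lemma~\ref{lem:subst}. Given a succinct NFA, let $r$ again be the expression provided by Lemmas~\ref{lem:encode} and~\ref{lem:subst}.

Suppose that $B\in M_{uv}$ and $L(B)\subseteq L(r)$. The length of $B$ determines a $k$ with $L(B)\subseteq H(X_0\cup X_1)^kH'$. The letters of $B$ are nonempty sets of letters, so we can cut $B=p'Y_1\cdots Y_ks'$ with
\[
L(p')\subseteq H,\qquad L(Y_j)\subseteq X_0\cup X_1\quad(1\le j\le k),\qquad L(s')\subseteq H'.
\]
By Lemma~\ref{lem:cover}, $L(B)\subseteq L(pZ_{x_1}\cdots Z_{x_k}s)=U_x$ for some $x$. The antichain property gives $B=pZ_{x_1}\cdots Z_{x_k}s$, so $x$ is good. Conversely, every good $x$ yields such a $B$. Propositions~\ref{prop:succinct} and~\ref{prop:core}(b) give EXPSPACE-hardness, and Theorem~\ref{thm:source} gives membership.

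\medskip\noindent\emph{Computability.} The algorithm of~\cite{source} decides whether a given vertex map is an n-homomorphism, so we can find $C$. Lemma~\ref{lem:antichain} then yields the reduced rank.

A nonempty set $R\subseteq C^2$ is a relation of $T_Q$ exactly when one can choose $B_{uv}\in K_{uv}$, for $(u,v)\in R$, so that $\bigcup L(B_{uv})$ includes no $L(B)$ with $B\in K_{u'v'}$ and $(u',v')\in C^2\setminus R$. Indeed, such a union is a finite language that defines $R$; and if $R=R_r$, witnesses for $r$ provide such a choice. This condition is a first-order sentence about the relations used in Lemma~\ref{lem:antichain}, so it is decidable. An empty relation does not affect the dichotomy, and we conclude by Theorem~\ref{thm:csp}.
\end{proof}

For example, let $Q$ be a single vertex with a loop $a+b$. Then $\rgphom(Q)$ is NEXPTIME-complete. Adding a loop $c$ makes it EXPSPACE-complete. Adding a loop $aa$ instead makes it polynomial, since the minimal walks then use the wild loop at most once.

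\section{An upper bound over a unary alphabet}\label{sec:unary}

Two letters suffice for EXPSPACE-hardness. We show that one letter does not, whatever the labels and the rank.

\begin{theorem}\label{thm:unary}
If $|\Sigma|=1$, then \rgphom\ is in $\Sigma_2^p$.
\end{theorem}
\begin{proof}
It again suffices to treat \walk. Identify the word $a^i$ with the integer $i$, and let $\mathcal A$, $\delta$, $I$ and $N=2^n$ be as in the proof of Theorem~\ref{thm:upper}. Write $i\sim j$ if $\delta(I,a^i)=\delta(I,a^j)$. This is a congruence for addition with at most $N$ classes, and $L(r)$ is a union of classes.

To a walk $W$ associate a triple: its last vertex, the class of $m=\min L(W)$, and the set $D$ of classes of the numbers $\ell-m$ with $\ell\in L(W)$. The triple determines whether $L(W)\subseteq L(r)$. When an arc is appended, the new triple depends only on the old one and on the arc. So the prefixes of a shortest witness have distinct triples. Also $D$ can only grow, because the shortest word of the new arc contributes $0$. It thus takes at most $N$ values along a walk, and a shortest witness has fewer than $|V(Q)|N^2$ arcs.

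Guess in binary the number $k_\alpha$ of uses of each arc $\alpha$. Euler's degree and connectivity conditions decide in polynomial time whether these numbers come from a walk $W$ from $u$ to $v$. By commutativity they determine $L(W)$. It remains to show that $L(W)\not\subseteq L(r)$ can be verified in NP.

Let $\mathcal A_\alpha$ be an NFA for $L(\alpha)$ with $n_\alpha$ states, one initial state and no $\epsilon$-transition. By pumping in its product with the subset automaton of $\mathcal A$, every element of $L(\alpha)$ is equivalent to an element of $L(\alpha)$ below $n_\alpha N$. So if $L(W)\setminus L(r)$ is nonempty, it contains a number $\ell=\sum_\alpha\ell_\alpha$, where $\ell_\alpha\le k_\alpha n_\alpha N$ is a sum of $k_\alpha$ elements of $L(\alpha)$. Guess these numbers in binary.

For $k_\alpha\ge1$, add to $\mathcal A_\alpha$ a return arc from each final state to the initial state. Then $\ell_\alpha$ is such a sum exactly when some walk from the initial state to a final state uses $\ell_\alpha$ transitions and $k_\alpha-1$ return arcs. This is again certified by multiplicities. Finally, we check $\ell\notin L(r)$ by repeatedly squaring the Boolean transition matrix of $\mathcal A$.
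\end{proof}

\section{Conclusion}\label{sec:conclu}

The EXPSPACE bound of~\cite{source} is attained by every unambiguous target of rank $2$ and by every laminar target of reduced rank $2$. For all other targets in these two classes, it improves to NEXPTIME or less.

We have not classified all fixed targets. For homogeneous targets of reduced rank $2$ that are neither laminar nor unambiguous, our bounds leave a gap between NEXPTIME and EXPSPACE. Lemma~\ref{lem:cover} fails for overlapping letter sets: with $z_0=\{a,b\}$ and $z_1=\{b,c\}$, the word $Y=\{b\}\{b\}\{a,c\}$ is a counterexample. Is each of these problems complete for one of the two classes? It would also be interesting to know which complexities below PSPACE occur for unambiguous targets of rank $0$, and to find the exact complexity of \rgphom\ over one letter.

\end{document}
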